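# Small linear programs solve matching on a random graph only half of the time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Since the matching polytope has exponential extension complexity, every small linear relaxation of it is wrong for some objective function. We ask whether it is wrong for a *typical* one, namely the edge set of the random graph $G(n,c/n)$.

The answer changes at the Karp–Sipser threshold $c=e$. For $c<e$, one LP of polynomial size has the matching number as its exact value with probability $1-o(1)$. For $c>e$, the same LP succeeds with probability $\frac12+o(1)$, and no relaxation with $2^{\delta n/\log^4 n}$ inequalities does better. The exponent is optimal up to the logarithms. With a smaller exponent, the lower bound extends to semidefinite programs.

## 1 Introduction

Let $P_M$ be the convex hull of all matchings in the complete graph on $n$ nodes. Edmonds [Edm65] described it by nonnegativity, degree and odd set inequalities. Its *extension complexity* $\mathrm{xc}(P_M)$ is the least number of inequalities of a polyhedron that projects onto it. Answering a question of Yannakakis [Yan91], Rothvoß [Rot17] proved $\mathrm{xc}(P_M)=2^{\Omega(n)}$. This was extended to approximations by Braun and Pokutta [BP15] and Sinha [Sin18], and to subcubic instances by Braun, Pokutta and Roy [BPR15]. A recent preprint [OAI26] extends it to semidefinite programs.

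All of these are worst-case results, and their hard instances are built for the purpose. Average-case bounds for arbitrary LPs are known for NP-hard problems, such as stable set [BFP16] and random CSPs [BR19]. For matching, the closest result is due to Austrin and Risse [AR22]. They show that sum-of-squares needs degree $\Omega(n/\log n)$ to refute a perfect matching in a random regular graph of odd order and large constant degree. Their instances are easy for LPs, because the single inequality $x(E)\le\lfloor n/2\rfloor$ refutes all of them.

Call a polyhedron $K\supseteq P_M$ a *relaxation*. For a graph $G$ on the same nodes, put
$$\mathrm{val}(K,G):=\sup\{x(E(G))\mid x\in K\}\ \ge\ \nu(G),$$
where $\nu$ is the matching number. We say that $K$ *solves* $G$ if equality holds. As usual, $K$ is chosen first and the instance only supplies the objective. We study the following question.

> *How large must a relaxation be in order to solve a random graph?*

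Our benchmark is the relaxation $K_0$ with $x\ge0$, the degree constraints, and $x(F)\le\frac{|F|-1}2$ for every edge set $F$ that forms an odd cycle in the line graph. In particular, $F$ can be any odd cycle. The shortest path formulation of odd cycle inequalities [Yan91] shows that $\mathrm{xc}(K_0)$ is polynomial.

### 1.1 Our contribution

Throughout, $c$ is a fixed constant and implied constants may depend on it.

**Theorem 1.** *Let $G\sim G(n,c/n)$.*

1. *If $c<e$, then $K_0$ solves $G$ with probability $1-o(1)$.*
2. *If $c>e$, then $K_0$ solves $G$ with probability $\frac12+o(1)$. There is a $\delta=\delta(c)>0$ such that every relaxation $K$ with $\mathrm{xc}(K)\le2^{\delta n/\log^4n}$ satisfies*
$$\Pr[K\text{ solves }G\text{ and }K_0\text{ does not}]=o(1).$$

Edmonds' description has size $O(2^n)$ and solves every graph. Thus any constant improvement over probability $\frac12$ costs $2^{n^{1-o(1)}}$ inequalities.

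The issue is exactness. With high probability (w.h.p.) we have $\mathrm{val}(K_0,G)\le\nu(G)+\frac12$, which is also the error caused by one missing odd set inequality. This error cannot be reduced, even by semidefinite programs.

**Theorem 2.** *For $c>e$ there is an $a=a(c)>0$ such that the following holds for every fixed $\varepsilon>0$. If a convex set $K\supseteq P_M$ has a semidefinite lift of size at most $2^{n^a}$, then $\mathrm{val}(K,G)>\nu(G)+\frac12-\varepsilon$ with probability at least $\frac12-o(1)$.*

Theorem 2 uses [OAI26] as a black box, or only [BP15] if the lift is linear. Theorem 1 uses no earlier lower bound.

## 2 Our approach

The distribution of $G$ is invariant under relabeling the nodes. This lets us study one unlabeled graph at a time.

**Lemma 3.** *Suppose that $\mathrm{val}(K,G')\le\nu(G)+\lambda$ for at least a $\frac1n$ fraction of the $n!$ relabelings $G'$ of $G$. Then some intersection of $\lceil n^2\ln n\rceil$ permuted copies of $K$ has this property for all relabelings.*

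*Proof.* Permute the copies independently at random. A given relabeling is handled by none of them with probability at most $e^{-n\ln n}<1/n!$. ∎

Next we recall the structure of sparse random graphs. Let $\tau$ be the vertex cover number. Deleting a leaf together with its neighbor lowers both $\nu$ and $\tau$ by one. Repeat this as long as possible and discard isolated nodes. What remains is the *Karp–Sipser core*, which does not depend on the order of the deletions. Let $Q=Q(G)$ be the union of those components of the core that are not cycles, and let $|Q|$ be its number of nodes.

**Theorem 4** ([KS81, AFP98, FP04]). *Let $G\sim G(n,c/n)$ and $\psi(x):=ce^{-x}(1+x)+ce^{-ce^{-x}}$.*

1. *$\nu(G)/n\to1-\frac1{2c}\max_{0\le x\le c}\psi(x)$ in probability.*
2. *If $c<e$, then w.h.p. $Q$ is empty.*
3. *If $c>e$, then w.h.p. $Q$ has a matching that misses at most one node.*

The last item combines two facts. W.h.p. the core has linear size and average degree bounded away from $2$. Given its nodes and number of edges, it is uniform among graphs of minimum degree at least $2$ (see [AFP98, GKSS23]). Frieze and Pittel [FP04] proved that such a graph w.h.p. has a matching that misses one node in each odd cycle component and at most one further node.

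Suppose there are $s$ leaf deletions. Every edge outside the core meets one of the $s$ deleted neighbors. Summing over the cycle components $C$ of the core, we get
$$\mathrm{val}(K_0,G)\le s+\sum_C\Big\lfloor\frac{|C|}2\Big\rfloor+\frac{|Q|}2,\qquad \nu(G)=s+\sum_C\Big\lfloor\frac{|C|}2\Big\rfloor+\nu(Q).\tag{1}$$
So $K_0$ solves $G$ whenever $Q$ has a perfect matching. The work lies in showing that an odd $Q$ is hard.

We say that $G$ *tightly contains* $H$ if it has a subgraph $\hat H$ that arises from $H$ by replacing each edge with a path of odd length, such that
$$\nu(G)=\nu(G-V(\hat H))+\tfrac12(|V(\hat H)|-1).$$

Our hard graph $H$ comes from a cyclic butterfly network. Let $N=2^d$. The cubic graph $B$ has nodes $(x,j)^-$ and $(x,j)^+$ for $x\in\mathbb F_2^d$ and $j\in\mathbb Z_{5d}$. Its edges, listed in the *forward* direction, lead from $(x,j)^-$ to $(x,j)^+$, and from $(x,j)^+$ to $(x,j+1)^-$ and $(x+\mathbf e_{j\bmod d},j+1)^-$.

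Following Fisher [Fis66], replace each node of $B$ by a triangle. Each edge of $B$ becomes a *link* between two corners. Let $b_0=(0,0)^+$ and $b_*=(0,0)^-$. On the link between them, call the corner at $b_0$ the *root* $h_0$ and delete the corner at $b_*$. This gives $H$. Its links form a matching that misses only $h_0$. For $Z\subseteq V(B)\setminus\{b_*\}$ with $b_0\in Z$, let $H_Z$ consist of the triangles of $Z$ and all links that touch them.

A *pentagon* is a tuple $(x_0,\dots,x_4)\in(\mathbb F_2^d)^5$. It has *terminals* $t_i=(x_i,id)^-$, with indices modulo $5$. Its *side* $P_i$ is the unique forward path of length $2d$ from $t_i$ to $t_{i+1}$. The pentagon is *intact* if $Z$ contains its sides and the shortest forward path from $b_0$ to $t_1$. We call $Z$ *rich* if at least half of all pentagons are intact.

**Lemma 5.** *Suppose $G$ tightly contains $H_Z$ for a rich $Z$, using paths of length at most $L$, and $G$ has at least $10^6NdL$ isolated nodes. Then every relaxation that solves all relabelings of $G$ has extension complexity $2^{\Omega(N)}$.*

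**Lemma 6.** *Let $c>e$. Then $|Q|$ is odd with probability $\frac12+o(1)$. W.h.p., if $|Q|$ is odd, then $G$ satisfies the assumptions of Lemma 5 with $N=\Omega(n/\log^4n)$.*

These lemmas are proved in Sections 3 and 4. They imply the main result as follows.

*Proof of Theorem 1.* By (1) and Theorem 4, w.h.p. $K_0$ solves $G$ if $c<e$, or if $c>e$ and $|Q|$ is even.

Now let $c>e$, and let $\mathrm{xc}(K)\le2^{\delta n/\log^4n}$ for a small $\delta$. By Lemmas 3 and 5, $K$ solves less than a $\frac1n$ fraction of the relabelings of any graph with the property in Lemma 6. Hence $\Pr[K\text{ solves }G\text{ and }|Q|\text{ is odd}]=o(1)$. This also applies to $K=K_0$. ∎

## 3 Five missed nodes against three

In this section we prove Lemma 5. The guiding idea is from [Rot17]. A term of a nonnegative factorization must recognize two violations, so its weight grows too quickly with the number of violations. Sinha [Sin18] compares three violations with five. Göös, Jain and Watson [GJW18] combine the idea with Tseitin formulas, routing and information theory. In our setting there is no communication gadget to compose with, and the relabeling has to play that role.

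### 3.1 The slack matrix of a single graph

Let $\hat H$ be the subdivision of $H_Z$ in $G$, and let $X=V(\hat H)$. Add all isolated nodes of $G$, or all but one, to obtain an even set $Y\supseteq X$ of *labels*.

An injection $\pi:X\to Y$ defines a relabeling $G_\pi$. It moves $X$ by $\pi$, places isolated nodes on the rest of $Y$, and fixes all other nodes. Fix a maximum matching $M_{\rm out}$ of $G-X$. For a perfect matching $M$ of the complete graph on $Y$, put
$$S(\pi,M):=\nu(G)-|E(G_\pi)\cap(M\cup M_{\rm out})|=\frac{|X|-1}2-|M\cap\pi(E(G[X]))|\ \ge0.$$
Suppose that $K$ solves all relabelings and $\mathrm{xc}(K)=R$. As in [Yan91], LP duality gives a factorization
$$S(\pi,M)=\sum_{r=1}^Ra_r(\pi)\,b_r(M),\qquad a_r,b_r\ge0.$$

We add sets modulo $2$. For $z\subseteq E(B[Z])$, let $J(z)$ be $\{b_0\}$ plus the set of nodes of odd degree in $z$. Define a matching $m(z)$ of $\hat H$ in three steps.

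1. Take all links of $H_Z$ that are not in $z$.
2. In each triangle with at least two uncovered corners, add the first edge, in a fixed order, between two such corners.
3. On the path that replaces a chosen edge, take the first, third, … edge. On every other path, take the second, fourth, … edge.

Then $m(z)$ misses one corner for each node of $J(z)$, and nothing else.

The construction is local. For a path $P$ in $B[Z]$, the difference $m(z)+m(z+P)$ lies in the subdivided triangles and links of $P$. It stays the same if we add to $z$ a path that is node-disjoint from $P$.

A pair $(\pi,M)$ *fits* $z$ if $\pi(m(z))\subseteq M$. It fits *exactly* if no further edge of $M$ lies inside $\pi(X)$. An exact fit has $S(\pi,M)=(|J(z)|-1)/2$. If $|J(z)|=1$, then every fit has $S(\pi,M)=0$.

### 3.2 Bundles and blocks

An *$i$-bundle* consists of all intact pentagons with given values of $x_{i+2},x_{i+3},x_{i+4}$ and $x_i+x_{i+1}$. There are at most $N^4$ such bundles. The $i$-th sides $P^1,P^2,\dots$ of the members of a bundle are translates of each other. They are therefore node-disjoint, and they avoid the three common terminals.

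Fix an intact pentagon and set $q:=40000\,dL$. Its *experiment* is the following.

1. Choose $z$ uniformly subject to $J(z)=\{t_0,\dots,t_4\}$. Such sets exist because the terminals are connected to $b_0$ in $B[Z]$. Put $y_i:=z+P_i$.
2. For each $i$ and each side $P^k$ in the $i$-bundle of the pentagon, let $A_i^k$ be the set of nodes covered by $m(y_i)+m(y_i+P^k)$. It is a union of edges of $m(y_i)$ and has at most $12dL$ nodes.
3. Take a pair $(\pi,M)$ that fits $z$ exactly. Take *blocks* $\Lambda_i^k\subseteq Y$ of size $q$, each a union of edges of $M$, with $\pi^{-1}(\Lambda_i^k)=A_i^k$. Choose them so that two blocks are disjoint if they belong to the same side or to nonadjacent sides.
4. Apply a uniformly random permutation of $Y$ to $\pi$, $M$ and the blocks.

Step 3 is possible because the corresponding sets $A_i^k$ are disjoint. We start from $\pi(A_i^k)$, close it under $M$, and pad it with private edges of $M$ outside $\pi(X)$. Write $A_i=\bigcup_kA_i^k$ and $\Lambda_i=\bigcup_k\Lambda_i^k$. Every outcome has $S(\pi,M)=2$.

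### 3.3 The notion of repairable sides

Fix an outcome and an index $r$. We call side $i$ *repairable* if both of the following exist:

- a matching $M'$ with $b_r(M')>0$ that agrees with $M$ outside $\Lambda_i$, such that $(\pi,M')$ fits $y_i$;
- an injection $\pi'$ with $a_r(\pi')>0$ that agrees with $\pi$ outside $A_i$ and maps $A_i$ into $\Lambda_i$, such that $(\pi',M)$ fits $y_i$.

**Lemma 7.** *At most two sides are repairable.*

*Proof.* Among three sides, two are nonadjacent, say $i$ and $j$. Take $M'$ from side $i$ and $\pi'$ from side $j$. We claim that $(\pi',M')$ fits $z^*:=z+P_i+P_j$.

Let $f\in m(z^*)$. If $f$ avoids $A_j$, then $f\in m(y_i)$ by locality, so $\pi'(f)=\pi(f)\in M'$. Otherwise $f\in m(y_j)$ by locality, and hence $f\subseteq A_j$. Then $\pi'(f)$ is an edge of $M$ inside $\Lambda_j$, where $M'$ agrees with $M$.

Since $|J(z^*)|=1$, we get $S(\pi',M')=0$. This contradicts $a_r(\pi')b_r(M')>0$. ∎

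Define the *weight* of side $i$ of the pentagon by
$$w_i:=\sum_r\mathbb E\big[a_r(\pi)b_r(M)\cdot\mathbf 1_{\text{side }i\text{ is repairable for }r}\big].$$
Lemma 7 and $S=2$ give
$$w_0+\dots+w_4\le4.\tag{2}$$
We will show that the average weight is well above $\frac45$ unless $R$ is large.

### 3.4 The pseudo-random behavior of one block

Let $A$ be a set with a perfect matching $m_A$, and let $\Lambda$ have even size $q\ge3200|A|$. Let $\mu$ be the uniform distribution on pairs $(\pi,M)$, where $\pi:A\to\Lambda$ is injective and $M\supseteq\pi(m_A)$ is a perfect matching on $\Lambda$. Both marginals of $\mu$ are uniform. For a function $h(\pi,M)$, put
$$\mathcal E(h):=\mathbb E_\mu\mathrm{Var}(h\mid\pi)+\mathbb E_\mu\mathrm{Var}(h\mid M).$$

**Lemma 8.** *Let $\mu'$ be any distribution with the same marginals as $\mu$. For all functions $\alpha(\pi),\beta(M)\ge0$,*
$$\mathbb E_{\mu'}[\alpha\beta]\ \ge\ \tfrac67\,\mathbb E_\mu[\alpha\beta]-30000\,\mathcal E\big(\sqrt{\alpha\beta}\big).$$

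*Proof.* We first show that functions $u(\pi)$ and $v(M)$ of mean zero satisfy
$$|\mathbb E_\mu[uv]|\le\tfrac1{40}\|u\|_2\|v\|_2.\tag{3}$$
The self-adjoint operator $Tv=\mathbb E[\mathbb E[v\mid\pi]\mid M]$ describes a Markov chain. One step keeps $|A|/2$ random edges of $M$ and pairs the other labels uniformly.

Let $\theta$ be a transposition of $\Lambda$. Couple the steps from $M$ and $\theta M$ by keeping corresponding edges. If these avoid the two transposed labels, use the same outcome for both. Otherwise use outcomes that differ by $\theta$. The second case has probability at most $2|A|/q\le1/1600$.

Thus $T$ shrinks $\max_{M,\theta}|v(M)-v(\theta M)|$ by a factor of at least $1600$. So its eigenvalues on functions of mean zero are at most $1/1600$ (this is the coupling method of [Che98]). Since $\|\mathbb E[v\mid\pi]\|_2^2=\langle v,Tv\rangle$, we obtain (3).

Let $h=\sqrt{\alpha\beta}$ and $V=\mathrm{Var}_\mu(h)$. Let $u$ and $v$ be the conditional expectations of $h-\mathbb Eh$ given $\pi$ and given $M$. By (3),
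$$\|u\|^2+\|v\|^2=\langle h-\mathbb Eh,\,u+v\rangle\le\sqrt{V\cdot\tfrac{41}{40}(\|u\|^2+\|v\|^2)}.$$
Hence $\mathcal E(h)=2V-\|u\|^2-\|v\|^2\ge V/2$.

Let $\alpha_0$ be the least value with $\Pr[\alpha\le\alpha_0]\ge\frac1{20}$, and define $\beta_0$ likewise. Applying (3) to indicators gives
$$\Pr_\mu[\alpha\le\alpha_0,\ \beta\le\beta_0]\ge\tfrac1{20}\big(\tfrac1{20}-\tfrac1{40}\big)=\tfrac1{800}.$$
By Chebyshev's inequality, $\mathbb E_\mu h\le\sqrt{\alpha_0\beta_0}+\sqrt{800V}$. Therefore
$$\mathbb E_\mu[\alpha\beta]=(\mathbb E_\mu h)^2+V\le\tfrac{21}{20}\alpha_0\beta_0+16801\,V.$$
On the other hand, a union bound on the marginals gives $\mathbb E_{\mu'}[\alpha\beta]\ge\frac9{10}\alpha_0\beta_0$. Combining the last two inequalities with $V\le2\mathcal E(h)$ proves the claim. ∎

### 3.5 Contribution of repairable sides

**Lemma 9.** *In an $i$-bundle with $p$ members, the weights $w_i$ sum to at least $\frac67p-60000\ln R$.*

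*Proof.* We drop the index $i$ from $y_i$, $A_i^k$ and $\Lambda_i^k$. For every member of the bundle, $y$ is uniform subject to $J(y)$ being the three common terminals. Let $D$ consist of $y$, the blocks $\Lambda^1,\dots,\Lambda^p$, and the parts of $\pi$ and $M$ outside these blocks. Let $(\pi_k,M_k)$ be the part inside $\Lambda^k$.

Given $z$, the triple of $\pi$, $M$ and these blocks is uniform over all triples allowed in step 3, because they form one orbit under permutations of $Y$. Consequently the law of $D$ is the same for all members, and the pairs $(\pi_k,M_k)$ are independent given $D$.

Let $\mu_k$ be the distribution of Section 3.4 for $\Lambda^k$ and the matching $m(y)$ on $A^k$. In the experiment of member $k$, every pair $j\ne k$ has law $\mu_j$. Pair $k$ has a different law $\mu_k'$, whose marginals are again uniform by symmetry.

In the *reference experiment*, every pair $j$ has law $\mu_j$. There $(\pi,M)$ fits $y$ exactly, so $S=1$. We can thus draw an index $r$ with probability $a_r(\pi)b_r(M)$. As in direct sum arguments for information cost [BBCR13], put $C_k:=(D,M_{<k},\pi_{>k})$ and
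$$I_k:=I(r;M_k\mid C_k,\pi_k)+I(r;\pi_k\mid C_k,M_k),$$
measured in nats. By independence of the pairs, the first term does not decrease if we also condition on $\pi_{<k}$. The second does not decrease if we also condition on $M_{>k}$. The chain rule now gives
$$\sum_kI_k\le I(r;M\mid D,\pi)+I(r;\pi\mid D,M)\le2\ln R.\tag{4}$$

Fix $k$ and a value of $C_k$, and define
$$\alpha_r(\pi_k):=\mathbb E[a_r(\pi)\mid C_k,\pi_k],\qquad\beta_r(M_k):=\mathbb E[b_r(M)\mid C_k,M_k].$$
The first expectation is over $\pi_{<k}$ and the second is over $M_{>k}$. These are conditionally independent and have the same laws in both experiments. So in both,
$$\mathbb E[a_rb_r\mid C_k,\pi_k,M_k]=\alpha_r\beta_r.$$
In the reference experiment, this is the conditional probability of $r$. Relative entropy is at least the squared Euclidean distance between the square roots of the probability vectors. Therefore
$$\sum_r\mathbb E_{C_k}\mathbb E_{\mu_k}[\alpha_r\beta_r]=1,\qquad\sum_r\mathbb E_{C_k}\mathcal E\big(\sqrt{\alpha_r\beta_r}\big)\le I_k.$$

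Now reset $\alpha_r(\pi_k)$ to zero if $\beta_r(M_k')=0$ for every $M_k'$ with $\mu_k(\pi_k,M_k')>0$. Simultaneously do the same for $\beta_r$. This does not change $\alpha_r\beta_r$ on the support of $\mu_k$.

Consider an outcome of the experiment of member $k$ in which the new product is positive. Then some $M_k'$ that is compatible with $\pi_k$ has $\beta_r(M_k')>0$. Hence some $M'_{>k}$ that is compatible with $\pi_{>k}$ gives $b_r(M')>0$, where $M'$ agrees with $M$ elsewhere. The pair $(\pi,M')$ fits $y$. Symmetrically, changing $\pi_{\le k}$ gives a suitable $\pi'$. So the side is repairable.

Lemma 8, applied to the new functions, shows that member $k$ has weight
$$w_i\ge\sum_r\mathbb E_{C_k}\mathbb E_{\mu_k'}[\alpha_r\beta_r]\ge\tfrac67-30000\,I_k.$$
Sum over $k$ and use (4). ∎

Let $N_0\ge N^5/2$ be the number of intact pentagons. Summing Lemma 9 over at most $5N^4$ bundles and comparing with (2), we get
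$$\tfrac{30}7N_0-300000\,N^4\ln R\le4N_0.$$
Thus $\ln R=\Omega(N)$, which proves Lemma 5.

## 4 Finding the hard graph

From now on $c>e$. We first show that $Q$ is far from satisfying König's equality $\tau=\nu$. We then turn this gap into an expander of alternating paths and embed $H$ into it.

### 4.1 The distance from König's equality

**Lemma 10.** *W.h.p., $\tau(G)-\nu(G)=\Omega(n)$.*

*Proof.* Let $\xi$ solve $\xi=ce^{-\xi}$. Then $1<\xi<c$. We bound the independence number by interpolation, as in [FL03, BGT13].

For $t\in[0,1]$, draw $\mathrm{Poisson}(tcn/2)$ uniform pairs of nodes as edges, allowing loops. Also draw $\mathrm{Poisson}((1-t)\xi n)$ uniform nodes and forbid them. Let $\mathrm{ind}_t$ be the maximum size of an independent set of allowed nodes. Let $\phi$ be the fraction of nodes that lie in all maximum sets.

One more edge lowers $\mathrm{ind}_t$ by one with probability $\phi^2$. One more forbidden node does so with probability $\phi$. Hence
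$$\frac{d}{dt}\mathbb E[\mathrm{ind}_t]=n\,\mathbb E\Big[\xi\phi-\frac c2\phi^2\Big]\le\frac{\xi^2n}{2c},$$
and so
$$\mathbb E[\mathrm{ind}_1]\le ne^{-\xi}+\frac{\xi^2n}{2c}=\frac{\psi(\xi)}{2c}\,n.$$
The graph at $t=1$ can be coupled with $G$ so that they differ in $O(1)$ edges in expectation. By Azuma's inequality, w.h.p. $\tau(G)\ge(1-\frac{\psi(\xi)}{2c}-o(1))n$.

With $y=ce^{-x}$ we have $\psi'(x)=y(ce^{-y}-x)$. Thus $\psi'(\xi)=0$ and $\psi''(\xi)=\xi(\xi^2-1)>0$. So $\max\psi>\psi(\xi)$, and Theorem 4 finishes the proof. ∎

For suitable positive constants $\gamma,\Delta,\eta$ and some $g=\Omega(\log n)$, the graph $G$ is w.h.p. *typical* in the following sense.

- **(T1)** It has at least $e^{-c}n/2$ isolated nodes, at most $cn$ edges, and maximum degree at most $\log n$.
- **(T2)** Deleting at most $\gamma n/4$ nodes leaves maximum degree at most $\Delta$ and girth at least $g$.
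- **(T3)** Every set of $s\le\eta n$ nodes spans at most $(1+\gamma/4)s$ edges.
- **(T4)** $Q$ has a matching that misses at most one node.
- **(T5)** $\tau(Q)-\nu(Q)\ge2\gamma n$.

The first three properties are standard moment estimates, and (T2) and (T3) can be arranged for any given $\gamma>0$. Property (T4) is Theorem 4. For (T5), note that leaf deletions preserve $\tau-\nu$. Each cycle component of the core contributes at most one, and $G$ has only $o(n)$ disjoint cycles because it has $o(n)$ cycles shorter than $g$. Now apply Lemma 10.

### 4.2 An expander of alternating paths

For each typical $G$, fix a matching $M$ as in (T4), and write $\bar v$ for the partner of $v$. A node set is *closed* if it is a union of edges of $M$. On a closed set $W$, draw an arc $u\to v$ whenever $u\bar v$ is an edge of $G[W]$ outside $M$. Note that $u\to v$ is an arc exactly if $\bar v\to\bar u$ is one. Let $\mathrm{out}(S)$ be the number of arcs that leave $S$.

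**Lemma 11.** *There is a closed set $W\subseteq V(Q)$ with $|W|\ge\eta n$ such that:*

1. *$G[W]$ has maximum degree at most $\Delta$ and girth at least $g$;*
2. *$G[W]$ has $\Omega(n)$ nodes of degree at least $3$;*
3. *$\mathrm{out}(S)\ge\frac{\gamma\eta}4\min\{|S|,|W\setminus S|\}$ for all $S\subseteq W$.*

*Proof.* For closed $W$, put $\kappa(W):=\tau(G[W])-|W|/2$. Remove from $V(M)$ the nodes in (T2) and their partners. By (T5), the remaining set $W_0$ has $\kappa(W_0)\ge\gamma n$. Similarly to Krivelevich [Kri18], we take a minimal closed set $W\subseteq W_0$ with
$$\kappa(W)>\frac\gamma2|W|+\frac\gamma{4n}|W|^2.\tag{5}$$

If $|W|\le\eta n$, then by (T3) and the girth, deleting $(\gamma/4+1/g)|W|$ edges turns $G[W]$ into a forest. A forest has a vertex cover of size at most $|W|/2$, so this contradicts (5). Hence $|W|>\eta n$.

Deleting the nodes of degree at least $3$ leaves paths and long cycles. So the number of these nodes is at least $\kappa(W)-|W|/g=\Omega(n)$.

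Next let $0<|S|\le|W|/2$. Put
$$W_1=S\cap\bar S,\qquad W_2=W\setminus(S\cup\bar S),\qquad S'=S\setminus W_1.$$
Take the partners of $S'$ together with minimum vertex covers of $G[W_1]$ and $G[W_2]$. Every uncovered edge has the form $uv$ with $u\in S$ and $\bar v\notin S$, so it gives an arc leaving $S$. Hence
$$\kappa(W)\le\kappa(W_1)+\kappa(W_2)+\mathrm{out}(S).$$
By minimality, $W_1$ and $W_2$ violate (5). Moreover $|W_1|\le|S|$ and $|W_2|=|W|-2|S|+|W_1|$. We conclude that
$$\mathrm{out}(S)\ge\frac\gamma{4n}\big(|W|^2-|W_1|^2-|W_2|^2\big)\ge\frac\gamma{4n}\cdot2|S|(|W|-|S|)\ge\frac{\gamma\eta}4|S|.$$
Larger sets are covered by the identity $\mathrm{out}(S)=\mathrm{out}(W\setminus\bar S)$. ∎

We fix one such $W$ for each typical $G$.

### 4.3 The parity of the core

A *move* $G\to G'$ subdivides an edge of $Q(G)$ with an isolated node of $G$. The leaf deletions of $G$ remain valid in $G'$, and conversely. So $Q(G')$ is $Q(G)$ with that edge subdivided, and the parity of $|Q|$ flips. Also $\Pr[G']=\varrho\Pr[G]$ with $\varrho=c/(n-c)$.

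**Lemma 12.** *$|Q|$ is odd with probability $\frac12+o(1)$.*

*Proof.* Let $U(G)$ be $\varrho$ times the number of moves out of $G$, and let $D(G)$ be the number of moves into $G$. The latter counts the nodes of $Q$ that have degree $2$ in $G$ and nonadjacent neighbors. Give the move $G\to G'$ the weight
$$\Pr[G']\Big(\frac1{U(G)}+\frac1{D(G')}\Big).$$
The total weight of all moves is at most $2$.

Let $G$ be typical, and abbreviate $U=U(G)$ and $D=D(G)$. By (T1) and (T5), $U=\Omega(n)$. A move out of $G$ raises $D$ by at most $\log n+3$. A move into $G$ starts at a graph with value $(1+o(1))U$. So the moves at $G$ have weight at least
$$\Pr[G]\Big(1+\frac U{D+\log n+3}+\frac D{(1+o(1))U}+\mathbf 1_{D>0}\Big)\ge(4-o(1))\Pr[G].$$
Every move has exactly one end of each parity. Thus the typical graphs of either parity have total probability at most $\frac12+o(1)$. ∎

Call a typical graph *rooted* if $|Q|$ is odd and there are a node $w\in W$ and a matching $M^*$ of $Q$ such that $M^*$ misses only $\bar w$ and agrees with $M$ on $W\setminus\{w,\bar w\}$.

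**Lemma 13.** *W.h.p., if $|Q|$ is odd, then $G$ is rooted.*

*Proof.* Let $G$ be typical with $|Q|$ odd. Suppose that some maximum matching of $Q$ misses a node of $W$. Then an even $M$-alternating path leads from the node missed by $M$ into $W$. Its first node $w$ in $W$ is entered by an edge outside $M$. Switching the path up to $\bar w$ gives $M^*$.

Let $\mathcal B$ be the set of the remaining typical graphs with $|Q|$ odd. For $G\in\mathcal B$, there are $\Omega(n^2)$ moves that subdivide an edge $ab$ of $G[W]$. After such a move, $|Q(G')|$ is even. A perfect matching of $Q(G')$ would give a maximum matching of $Q(G)$ that misses $a$ or $b$. So $G'$ violates (T4).

At most $n$ moves lead into each $G'$. Hence $\Pr[\mathcal B]\cdot\varrho\cdot\Omega(n^2)\le n\Pr[\text{(T4) fails}]$, and $\Pr[\mathcal B]=o(1)$. ∎

### 4.4 Embedding by random walks

We route paths along random walks, following Broder, Frieze and Upfal [BFU94]. Embedding a hard instance as an odd subdivision is also the strategy of [AR22]. Our paths must in addition alternate with respect to $M$.

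Let $F$ be any graph of maximum degree $3$ with a matching $M_F$ that misses only one node $h_0$, of degree at most $2$. Add a new node $h_*$ and the *stem* $h_*h_0$, and treat the stem as a matching edge.

**Lemma 14.** *There is a constant $\zeta>0$ such that the following holds for rooted $G$. One can randomly declare the edges of $F$ and the stem to be good or bad, so that each is bad with probability*
$$O\big(\log^2n\cdot(n^{-\zeta}+|E(F)|/n)\big).$$
*If the stem is good, then $G$ tightly contains every subgraph $F'\ni h_0$ of $F$ that has only good edges and in which $M_F\cap E(F')$ misses only $h_0$. The paths have length $O(\log n)$.*

*Proof.* **The walk.** By Lemma 11 and the degree bound, the number of arcs entering any $S\subseteq W$ is $O(\mathrm{out}(S))$. Hoffman's circulation theorem therefore gives a circulation with values between $1$ and $O(1)$ on all arcs. By averaging, we may assume that $u\to v$ and $\bar v\to\bar u$ have the same value.

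Let $\mathsf P$ be the lazy random walk with these arc weights. Its stationary distribution satisfies
$$\sigma(u)=\sigma(\bar u)=\Theta(1/n),\qquad\sigma(u)\mathsf P(u,v)=\sigma(\bar v)\mathsf P(\bar v,\bar u).\tag{6}$$
Its conductance is $\Omega(1)$. By the conductance bound for lazy, possibly nonreversible chains [Mih89, Fil91], we have $|\mathsf P^s(u,v)-\sigma(v)|=O(\lambda^s)$ for a constant $\lambda<1$. So for some $\zeta>0$ and some even $\ell=O(\log n)$,
$$\mathsf P^s(u,v)=O(n^{-\zeta})\quad(s\ge g/5),\qquad\tfrac12\le\frac{\mathsf P^s(u,v)}{\sigma(v)}\le2\quad(s\ge\ell/2).\tag{7}$$

**The paths.** Put $\Phi(h_*)=w$. Map each node $a$ of $F$ independently to a uniform node $\Phi(a)$ of degree at least $3$ in $G[W]$. Give each edge at $a$ a *port*. The matching edge gets $\overline{\Phi(a)}$, and the other edges get distinct out-neighbors of $\Phi(a)$. For $a\ne h_*$, each port has law $O(\sigma)$.

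For an edge $f=ab$ with ports $p$ at $a$ and $p'$ at $b$, independently draw a walk $u_0,\dots,u_\ell$ from $p$, conditioned on $u_\ell=\bar p'$. Omitting lazy steps, form the sequence
$$\bar u_0,u_0,\bar u_1,u_1,\dots,\bar u_\ell,u_\ell.$$
If $f$ is not a matching edge, also put $\Phi(a)$ in front and $\Phi(b)$ at the end. The result $T_f$ is an $M$-alternating walk of odd length from $\Phi(a)$ to $\Phi(b)$. Its end edges lie in $M$ exactly if $f$ is a matching edge. By (6), exchanging $a$ and $b$ does not change its law.

Call $f$ *good* if $T_f$ is a path and $V(T_f)\cap V(T_{f'})\subseteq\Phi(f\cap f')$ for all $f'\ne f$.

**Collisions.** Split each walk at time $\ell/2$ into two halves, one at each end. By (7), given $\Phi$, the law of a half is at most $4$ times that of a free walk from its port. Each node of $T_f$ is within distance $2$ of the walk's position at the corresponding time, and balls of radius $4$ have size $O(1)$. Alternating walks never backtrack, so two occurrences of one node are at least $g$ edges apart. A bad edge falls into one of three cases.

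1. *$T_f$ repeats a node.* Choose $b\ne h_*$. After averaging over $\Phi(b)$, the whole walk has law $O(1)$ times that of a free walk. Two of its positions, at least $g/5$ steps apart, are within distance $4$. By (7) this has probability $O(\ell^2n^{-\zeta})$.
2. *Two halves at the same node $a$ meet outside $\Phi(a)$.* Their first edges differ, so together they form a walk without backtracking. Hence one of them reaches the meeting point after at least $g/5$ steps. They are independent given $\Phi$, so the probability is again $O(\ell^2n^{-\zeta})$.
3. *Halves of different edges at different nodes meet.* One of the two nodes is not $h_*$. Its port is independent of the other port and has law $O(\sigma)$, and a free walk from it keeps this property. The probability is $O(\ell^2/n)$ for each pair of halves.

A union bound gives the claimed probability.

**Tightness.** The paths of $F'$ form an odd subdivision $\hat F'$. It meets the path of the stem only in $\Phi(h_0)$, and the two together span a closed set. The stem path starts with $w,\bar w$, and its interior has a perfect matching. Use this matching on the interior, and use $M^*$ on all other nodes outside $\hat F'$. This gives a perfect matching of $Q-V(\hat F')$. Since $\hat F'$ has a matching that misses one node, tightness follows from (1). ∎

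*Proof of Lemma 6.* By Lemmas 12 and 13, it remains to consider a rooted $G$. Let $N$ be the largest power of two below $\delta'n/\log^4n$, for a small constant $\delta'$. Apply Lemma 14 to $H$, which has $O(Nd)$ edges. Let $Z$ contain each node of $B$ other than $b_*$ for which all edges touching its triangle are good.

A uniform pentagon passes through $b_*$ with probability $1/N$. Apart from that, whether it is intact depends on $O(d)$ edges. So the probability that it is not intact or that the stem is bad is at most
$$\frac1N+O\big(d\log^2n\cdot(n^{-\zeta}+Nd/n)\big)\le\frac12.$$
Hence in some outcome the stem is good and $Z$ is rich. Then $G$ tightly contains $H_Z$ with $L=O(\log n)$. Since $NdL=o(n)$, property (T1) supplies enough isolated nodes. ∎

This completes the proof of Theorem 1.

## 5 Inapproximability and semidefinite programs

We use the following result. Fix $0<\rho<1$. Consider the matrix with entries $|M\cap\delta(U)|-1+\rho$, indexed by the odd sets $U$ and the perfect matchings $M$ of $K_m$. It has nonnegative rank $2^{\Omega(m)}$ [BP15] and positive semidefinite rank $2^{\Omega(m)}$ [OAI26].

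*Proof of Theorem 2.* We may assume $\varepsilon<\frac12$. Let $G$ be rooted, which happens with probability $\frac12-o(1)$. Put $m=2\lceil n^{2a}\rceil$.

Split the nodes of the complete graph on $\{0,\dots,m\}$, similarly to [BPR15]. Node $i$ becomes a path on $2m-1$ nodes. Its $m$ nodes in odd positions are the ends of the $m$ links to the other paths. Call the resulting graph $F$.

A perfect matching $M$ on $\{1,\dots,m\}$ extends uniquely to a matching of $F$ that uses exactly the links of $M$ and misses only the first node $h_0$ of path $0$. The graph $F$ has $O(m^2)$ edges. So for small $a$, Lemma 14 has an outcome without bad edges. Thus $G$ tightly contains $F$, say as $\hat F$ with node set $X$.

Lift the matching above to $\hat F$. Add a fixed maximum matching of $G-X$ and $|X|$ fixed *spare pairs* of isolated nodes of $G$. Call the result $\hat M$.

For an odd set $U\subseteq\{1,\dots,m\}$, let $X_U$ be the node set of the subdivided paths of $U$ and of the subdivided links between them. The number of other paths is even, so $\hat F-X_U$ has a perfect matching. Relabel $G$ by exchanging the pairs of this matching with spare pairs, and call the new graph $G_U$. The labels in $X\setminus X_U$ are isolated in $G_U$.

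The matching $\hat M$ covers $X_U$, and exactly $|M\cap\delta(U)|$ of its edges leave $X_U$. Hence
$$\nu(G)+\tfrac12-\varepsilon-|E(G_U)\cap\hat M|=\tfrac12\big(|M\cap\delta(U)|-1+(1-2\varepsilon)\big).$$

Suppose that a convex set containing $P_M$ has a semidefinite lift of size $R$ and has value at most $\nu(G)+\frac12-\varepsilon$ on all relabelings of $G$. By the factorization theorem [GPT13], the matrix above has positive semidefinite rank at most $R+1$. So $R=2^{\Omega(m)}$.

Sizes of lifts add under intersection. By Lemma 3, a set $K$ with a lift of size at most $2^{n^a}$ therefore achieves this value on less than a $\frac1n$ fraction of the relabelings. This proves the theorem. ∎

### 5.1 Open questions

We do not know whether the factor $\log^4n$ in Theorem 1 can be removed, or what happens at $c=e$. It would also be interesting to decide whether a small LP can be exact with high probability on the complete graph with independent random edge weights.
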